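\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fac}[1]{\lVert #1\rVert_{\mathrm{fac}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\lift}{lift}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\ex}{ex}
\title{From Cut Release to Flow Release: Tight Congestion Bounds}
\author{Claude}
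\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how well a graph that approximates every cut of another graph
must approximate its multicommodity flows. If all cuts of two $n$-vertex
graphs agree within a factor $1\pm\gamma$, the flow--cut gap shows that each
graph routes in the other with congestion $O(\log n)$. We prove that the
worst-case congestion is $\Theta(1+\log n/\log(1/\gamma))$, and that for
polynomially small $\gamma$ it is a staircase of odd integers. For each fixed
$k$, it is at most $2k-1+o(1)$ when $\gamma=o(n^{-1/(2k)})$, and at least
$2k+1$ when $\gamma\ge8kn^{-1/(2k)}$. Both bounds are unconditional. The upper
bound comes from approximating an arbitrary metric by a \emph{signed}
combination of cuts. As a consequence, the polynomial-time private cut release
of Liu and Meng also releases the cost of the input graph in every metric of
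diameter one, within any constant factor above $2k-1$ and with additive error
$O(n^{1+1/k}\log n/\eps)$. We prove that this error is optimal up to the
logarithm for $k=1,2,3,5$, and for every $k$ under the Erd\H{o}s girth
conjecture.
\end{abstract}

\section{Introduction}\label{sec:intro}

The weights of a traffic or communication network can reveal the behavior of
individuals, and a differentially private~\cite{DMNS06} synthetic graph is one
way to publish such a network. Its quality is usually measured on cuts. Many
questions about a network, however, concern routing: which demands it can
carry at the same time, or what its traffic would cost on a given
infrastructure. These questions involve arbitrary metrics on the vertex set,
and cuts are only the simplest metrics. We ask how much a release that is
accurate on cuts must say about all the others.

Formally, let $G$ and $H$ be graphs on $V=[n]$ with weight vectors
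$w_G,w_H\in\R_{\ge0}^{\binom V2}$, and let $w_G(S)$ be the weight of the edges
leaving $S$. We call $H$ a \emph{$(\gamma,B)$-cut approximation} of $G$ if
\begin{equation}\label{eq:cut}
 |w_G(S)-w_H(S)|\le\gamma w_G(S)+B\qquad\text{for all }S\subseteq V.
\end{equation}
A demand $f\in\R_{\ge0}^{\binom V2}$ \emph{routes in $G$ with congestion
$\alpha$} if a fractional flow can ship $f_{uv}$ units between every pair $uv$
while placing at most $\alpha w_G(e)$ units on each edge $e$. Let
$Q(n,\gamma)$ be the least $\alpha$ with the following property: whenever $H$
is a $(\gamma,0)$-cut approximation of $G$, the demand $w_H$ routes in $G$ and
the demand $w_G$ routes in $H$, both with congestion $\alpha$. Every demand
then has the same optimal congestion in the two graphs, up to a factor
$Q(n,\gamma)$ in either direction. Dually, the two graphs have the same
\emph{cost} $\ip{w}{d}=\sum_{uv}w_{uv}d(u,v)$ in every metric $d$, up to this
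factor.

Table~\ref{tab:prior} lists the relevant bounds. The flow--cut
gap~\cite{LR99,LLR95,AR98} gives $Q(n,\gamma)=O(\log n)$, and expanders show
that this is tight for constant $\gamma$. That argument gains nothing as
$\gamma$ decreases. Small values of $\gamma$ have recently become affordable
under privacy. Eli\'a\v{s} et al.~\cite{EKK26} achieved~\eqref{eq:cut} in
polynomial time with $B=\widetilde O(n/(\eps\gamma))$, where $\widetilde O$
hides logarithmic factors. Liu and Meng~\cite{LM26} obtained the optimal bound
$B=O(n\log n/(\eps\gamma))$, which remains valid for inverse-polynomial
$\gamma$.

The corresponding private problem for metrics is to release a function $\Est$
such that
\begin{equation}\label{eq:est}
 \ip{w_G}{d}-B\le\Est(d)\le\alpha\ip{w_G}{d}+B
 \qquad\text{for all metrics $d$ with }\diam(d)\le1.
\end{equation}
Cut release and Bourgain's embedding~\cite{Bou85} give $\alpha=O(\log n)$. For
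constant $\alpha$, we know of no earlier polynomial-time mechanism whose
worst-case error improves on the $O(n^2/\eps)$ obtained by perturbing every
weight. We show that more accurate cuts suffice to obtain a constant factor
with a much smaller error, and we find how much accuracy each constant
requires.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Flows from cuts & Relative cut error $\gamma$ & Congestion $Q(n,\gamma)$\\
\midrule
\cite{LLR95,AR98} & $\le1/4$ & $O(\log n)$\\
Theorem~\ref{thm:main}(c) & $\le1/4$ & $\Theta(1+\log n/\log(1/\gamma))$\\
Theorem~\ref{thm:main}(a) & $o(n^{-1/(2k)})$ & $\le2k-1+o(1)$\\
Theorem~\ref{thm:main}(b) & $\ge8kn^{-1/(2k)}$ & $\ge2k+1$\\
\midrule
Private metric costs & Factor $\alpha$ & Additive error $B$\\
\midrule
Laplace mechanism~\cite{DMNS06} & $1$ & $O(n^2)$\\
\cite{EKK26,LM26} with \cite{Bou85} & $O(\log n)$ & $\widetilde O(n)$\\
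Theorem~\ref{thm:private} & constant $>2k-1$ & $O(n^{1+1/k}\log n)$\\
Theorem~\ref{thm:lower}$^*$ & constant $<2k+1$ & $\Omega(n^{1+1/k})$\\
\bottomrule
\end{tabular}
\caption{Bounds for a fixed integer $k\ge1$. In the lower half, $\eps$ is
constant, $\delta=n^{-10}$, and all three mechanisms run in polynomial time.
$^*$Unconditional for $k=1,2,3,5$, and otherwise under the girth conjecture.}
\label{tab:prior}
\end{table}

\subsection{Our results}

\begin{theorem}[Flows from cuts]\label{thm:main}
There is an absolute constant $c_0>0$ such that the following hold for all
integers $n\ge2$ and $k\ge1$, all $0<\gamma\le1/4$, and all $0<\eta\le1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\gamma\le c_0\eta^2k^{-3}n^{-1/(2k)}$, then
 $Q(n,\gamma)\le(1+\eta)(2k-1)$.
\item If $\gamma\ge8kn^{-1/(2k)}$, then $Q(n,\gamma)\ge2k+1$.
\item $Q(n,\gamma)=\Theta\bigl(1+\log n/\log(1/\gamma)\bigr)$, with absolute
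 constants.
\end{enumerate}
\end{theorem}

In particular, for every fixed $\theta>0$ such that $1/(2\theta)$ is not an
integer,
\[
 \lim_{n\to\infty}Q(n,n^{-\theta})=2\Bigl\lceil\frac1{2\theta}\Bigr\rceil-1 .
\]
For fixed $k$ and $\eta$, parts (a) and (b) locate the $k$th jump to within a
constant factor in $\gamma$. For example, cut error $o(n^{-1/4})$ forces
congestion $3+o(1)$, whereas cut error $16n^{-1/4}$ permits congestion $5$.
The weights are arbitrary, $H$ need not be a subgraph of $G$, and no spectral
approximation is assumed.

The upper bounds follow from a statement about finite metrics. Let $\chi_S$ be
the indicator vector of the pairs separated by $S$. An
\emph{$(\alpha,\Lambda)$-representation} of a metric $d$ is a vector
$\tilde d=\sum_Sa_S\chi_S$, with real coefficients $a_S$, such that
\begin{equation}\label{eq:rep}
 d\le\tilde d\le\alpha d,\qquad
 \sum_S|a_S|\chi_S\le\Lambda d,\qquad
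 \sum_S|a_S|\le\Lambda\diam(d).
\end{equation}
Thus $\tilde d$ is a difference of two $\ell_1$ metrics, each at most
$\Lambda d$.

\begin{theorem}[Signed cut representations]\label{thm:rep}
There is an absolute constant $C$ such that every metric on $n\ge2$ points has
\begin{enumerate}[label=\textup{(\alph*)}]
\item a $\bigl((1+\eta)(2k-1),\ Ck^4n^{1/(2k)}/\eta\bigr)$-representation, for
 every integer $k\ge1$ and $0<\eta\le1$;
\item a $\bigl(C(1+\log n/\log D),\ CD\log n\bigr)$-representation, for every
 integer $D\ge2$.
\end{enumerate}
\end{theorem}

With nonnegative coefficients, $\alpha=\Omega(\log n)$ is
unavoidable~\cite{LLR95}. The last condition in~\eqref{eq:rep} controls the
additive error in~\eqref{eq:cut}, so the theorem also applies to private
releases. We say that a demand routes \emph{with loss $B$} if it routes after
at most $B$ units of it, in total, are discarded.

\begin{theorem}[Private flow release]\label{thm:private}
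Fix an integer $k\ge1$ and constants $0<\eta\le1$ and $c\ge1$, and put
$\alpha=(1+\eta)(2k-1)$. Let $n\ge2$, $n^{-c}\le\eps\le1$, and
$n^{-c}\le\delta,\beta<1/10$. There are a bound
\[
 B=O\Bigl(\frac{n^{1+1/k}\log n}{\eps}\Bigr)
\]
and a polynomial-time $(\eps,\delta)$-differentially private algorithm whose
output $H$, on any nonnegative weighted graph $G$, has both of the following
properties with probability at least $1-\beta$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The function $\Est(d)=\ip{w_H}{d^*}$ satisfies~\eqref{eq:est}, where the
 vector $d^*$ depends only on $d$, $k$, and $\eta$.
\item Every demand that routes in one of $G,H$ with congestion $1$ routes in
 the other with congestion $\alpha$ and loss $B$.
\end{enumerate}
The implied constant depends only on $k$, $\eta$, and $c$.
\end{theorem}

Appendix~\ref{app:eval} shows how to approximate $d^*$ efficiently. For the
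lower bound, let $\ex_k(n)$ be the largest number of edges in an $n$-vertex
graph of girth at least $2k+2$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\ge1$ be an integer, $0<\xi<1$, $n\ge1+50/\xi$, $0<\eps\le1$, and
$0\le\delta\le\xi\eps/25$. Suppose that an $(\eps,\delta)$-differentially
private mechanism satisfies~\eqref{eq:est} with $\alpha=(1-\xi)(2k+1)$, with
probability at least $1/2$ on every input. Then, whatever its running time,
\[
 B\ge\frac{\xi^2\ex_k(n)}{1600\,\eps}.
\]
\end{theorem}

The girth conjecture of Erd\H{o}s~\cite{Erd64} asserts that
$\ex_k(n)=\Omega(n^{1+1/k})$, and this is known for $k=1,2,3,5$
(see~\cite{Wen91}). Under the common hypotheses of the last two theorems, and
up to one logarithm, the optimal error in~\eqref{eq:est} is therefore
$n^{3/2}/\eps$ for $3<\alpha<5$, $n^{4/3}/\eps$ for $5<\alpha<7$, and
$n^{6/5}/\eps$ for $9<\alpha<11$. We do not determine whether the logarithm is
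needed. The lower bound matches property~(i). Property~(ii) loses the factor
$\alpha$ in each direction, and we leave open whether another private graph
could achieve a smaller product of the two congestions.

\subsection{Technical overview}

A metric is an integral of thresholds: $d(u,v)=\int_0^\infty\one[d(u,v)>r]\,dr$.
For each $r$, we build a signed combination of cuts that vanishes on pairs at
distance at most $r$ and equals one on pairs at distance above roughly
$(2k-1)r$. The error in~\eqref{eq:cut} is amplified by the absolute values of
the coefficients, so the task is to limit cancellation.

\paragraph{Proximity as an inner product.}
As in the distance oracle of Thorup and Zwick~\cite{TZ05} and the spanner of
Baswana and Sen~\cite{BS07}, each vertex receives one center and a list of
about $n^{1/k}$ candidate centers. For a close pair, the center of one vertex
is on the list of the other. For a distant pair, it is not. This test is the
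inner product of a unit vector with a vector of length about $n^{1/(2k)}$.
Grothendieck's inequality turns it into a signed combination of cuts whose
coefficients have total size about $n^{1/(2k)}$. Paying for the Euclidean
length of the list, and not for its cardinality, gives the correct threshold.

\paragraph{Ranking clusters by volume.}
The guarantee~\eqref{eq:cut} is relative, so the cuts used at scale $r$ must
rarely separate pairs much closer than $r$. We therefore first contract the
clusters of a random partition of small diameter~\cite{CKR04}. The standard
analysis~\cite{FRT04} charges a vertex $\log(b'/b)$ when its ball grows from
$b$ to $b'$ points, for a total of $\log n$ over all scales. To avoid this
factor, we use the fact that vertices whose balls have $b'$ points are covered
by a net of at most $n/b'$ points. Their proximity test costs only about
$(n/b')^{1/(2k)}$. The charge is thus discounted by $(b')^{-1/(2k)}$, and the
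discounted charges sum to $O(k)$.

\paragraph{Privacy.}
A representation multiplies both error terms of~\eqref{eq:cut} by
$\Lambda\approx n^{1/(2k)}$. We must take $\gamma\approx1/\Lambda$, and the
additive error $n\log n/(\eps\gamma)$ of~\cite{LM26} becomes
$\Lambda^2n\log n/\eps$. This has the exponent $1+1/k$ of the girth bound
because the cut error is linear in $1/\gamma$.

\paragraph{The lower bounds.}
To prove Theorem~\ref{thm:main}(b), we need two graphs with nearly equal cuts
such that the edges of one are long in the other. Their union may have short
cycles, provided that none contains exactly one edge of the first graph. This
weaker requirement can be met for every $k$. We use a bipartite Cayley graph
on the curve $(t,t^2,\ldots,t^k)$ over $\F_q$ and split its edges according to
whether $t$ is a square. Newton's identities exclude the forbidden cycles, and
Weil's bound compares the cuts. Theorem~\ref{thm:lower} needs a large family
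of inputs, and there we use random subgraphs of a graph of high girth.

\subsection{Comparison with earlier work}

Our mechanism is that of Liu and Meng~\cite{LM26}, used as a black box. What
is new is the guarantee its output satisfies. The proof of
Theorem~\ref{thm:lower} adapts their argument of deleting a random edge and
applying group privacy. General mechanisms for relative error, such as
PREM~\cite{GGK25}, can be applied to a net of metrics, but they would scan
exponentially many queries.

Cut sparsifiers have been used for multicommodity flow through the flow--cut
gap, at a logarithmic cost~\cite{KLOS14}. The closest result in spirit is due
to Filtser, Kapralov, and Nouri~\cite{FKN21}. They show that the support of a
spectral sparsifier of an unweighted graph, at constant accuracy, is a spanner
of stretch $\widetilde O(n^{2/3})$. Their result bounds the stretch of every
edge in one metric, while ours bounds the total cost in every metric. When one
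of the two graphs is complete, our question concerns average distances, whose
approximation by sparse graphs was studied by Barhum, Goldreich, and
Shraibman~\cite{BGS07}. For general pairs of graphs and $\gamma\ge n^{-1/2}$,
we know of no earlier bound below $O(\log n)$.

Several tools are borrowed. Restricting centers to a set of sources appears
in~\cite{RTZ05}, and organizing scales by ball volume is the idea of measured
descent~\cite{KLMN05}. Grothendieck's inequality was applied to cuts by Alon
and Naor~\cite{AN06}. Theorem~\ref{thm:rep}(b) assigns each vertex to the
first partition that pads it, as in the oracle of Mendel and Naor~\cite{MN07}.
Keevash, Mubayi, Sudakov, and Verstra\"ete~\cite{KMSV07} used Cayley graphs of
generalized Sidon sets to exclude rainbow cycles without high girth, and our
example uses them in a similar way.

\paragraph{Organization.}
Section~\ref{sec:prelim} states the results we quote.
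Section~\ref{sec:construction} constructs the representation, and
Section~\ref{sec:analysis} analyzes it and proves all upper bounds.
Section~\ref{sec:lower} proves the lower bounds. Appendix~\ref{app:eval}
concerns the evaluation of estimates.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown. The letter $C$ stands for an
absolute constant that may differ between occurrences. Inequalities between
vectors hold coordinatewise.

\paragraph{Metrics and routing.}
An edge vector is an element of $\R^{\binom V2}$. A metric is a nonnegative
edge vector satisfying the triangle inequality, and zero distances are
allowed. The following form of linear programming duality is standard.

\begin{lemma}\label{lem:duality}
A demand $f$ routes in $G$ with congestion $\alpha$ and loss $B$ if and only
if $\ip fd\le\alpha\ip{w_G}d+B$ for every metric $d$ with $\diam(d)\le1$.
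\end{lemma}
\begin{proof}
Maximize the total flow on paths of the complete graph, subject to shipping at
most $f_{uv}$ for each pair and respecting the capacities $\alpha w_G$. The
dual minimizes $\alpha\ip{w_G}\ell+\ip fy$ over $\ell,y\ge0$ with
$y_{uv}+\dist_\ell(u,v)\ge1$. The least loss is therefore
\[
 \max_{\ell\ge0}\ \bigl[\ip f{\min\{1,\dist_\ell\}}-\alpha\ip{w_G}\ell\bigr].
\]
The vector $d=\min\{1,\dist_\ell\}$ is a metric with $d\le\ell$, and every
metric $d$ of diameter at most one arises from $\ell=d$.
\end{proof}

\paragraph{Cut decompositions.}
A decomposition of an edge vector is an expression $\sum_Sa_S\chi_S$ for it.
Its \emph{mass} is $\sum_S|a_S|$, and its \emph{load} on a pair $uv$ is
$\sum_S|a_S|\chi_S(uv)$. The load never exceeds the mass. Both are subadditive
under sums and expectations of decompositions.

\paragraph{The factorization norm.}
For a real matrix $M$, let $\fac M$ be the least value of
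$\max_i\|\varphi_i\|\cdot\max_j\|\psi_j\|$ over vectors in a Hilbert space
with $M(i,j)=\ip{\varphi_i}{\psi_j}$. This is a norm, often denoted by
$\gamma_2$. It does not increase when rows or columns are repeated, deleted,
or multiplied by numbers in $[0,1]$. All-ones and identity matrices have norm
one. We use the dual form of Grothendieck's inequality, with the bound $K_G<2$
on its constant~\cite{Kri79,AN06}: every $M$ can be written as
\begin{equation}\label{eq:groth}
 M=\sum_la_l\,\sigma_l\tau_l^\top,\qquad\sum_l|a_l|\le2\fac M,
\end{equation}
where the vectors $\sigma_l,\tau_l$ have entries in $\{-1,1\}$.

\paragraph{Random partitions.}
Given a metric $d$, put
\[
 \Ball(v,t)=\{u:d(u,v)\le t\},\qquad b_t(v)=|\Ball(v,t)|,\qquad
 g_t(v)=\log\frac{b_t(v)}{b_{t/8}(v)}.
\]
We write $\cP(v)$ for the cluster of a partition $\cP$ that contains $v$.

\begin{lemma}[{Mendel and Naor~\cite[Lemma~3.1]{MN07}}]\label{lem:mn}
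Let $d$ be a finite metric with positive distances, and let $t>0$. There is a
random partition $\cP$ into clusters of diameter at most $t$ such that, for
every $v$ and $0<\rho\le t/8$,
\[
 \Pr[\Ball(v,\rho)\subseteq\cP(v)]\ge\exp\bigl(-16\rho\,g_t(v)/t\bigr).
\]
\end{lemma}

We call $\cP$ a \emph{random $t$-partition}. If $d(u,v)\le t/8$, the lemma
gives
\begin{equation}\label{eq:sep}
 \Pr[\cP(u)\ne\cP(v)]\le16\,\frac{d(u,v)}t\,g_t(x)
 \qquad\text{for each }x\in\{u,v\}.
\end{equation}

\paragraph{Differential privacy.}
A mechanism $\mathcal M$ is $(\eps,\delta)$-differentially private if
$\Pr[\mathcal M(w)\in\mathcal E]\le e^\eps\Pr[\mathcal M(w')\in\mathcal E]+\delta$
for all events $\mathcal E$ and all nonnegative edge vectors with
$\|w-w'\|_1\le1$. If $\|w-w'\|_1\le W$ for an integer $W$, iterating this
inequality gives
\begin{equation}\label{eq:group}
 \Pr[\mathcal M(w)\in\mathcal E]
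 \le e^{\eps W}\bigl(\Pr[\mathcal M(w')\in\mathcal E]+W\delta\bigr).
\end{equation}
The next result is used only in the proof of Theorem~\ref{thm:private}.

\begin{theorem}[{Liu and Meng~\cite[Theorem~1.1]{LM26}}]\label{thm:lm}
Fix $c\ge1$, and suppose that $n\ge2$, $\gamma\in[n^{-c},1/4]$,
$\eps\in[n^{-c},1]$, and $\delta,\beta\in[n^{-c},1/10)$. Some
$(\eps,\delta)$-differentially private algorithm, running in polynomial time
on rational inputs, outputs with probability at least $1-\beta$ a
$(\gamma,O(n\log n/(\eps\gamma)))$-cut approximation of its input. The implied
constant depends only on $c$.
\end{theorem}

\section{The construction}\label{sec:construction}

We now define the vector $\tilde d$ of Theorem~\ref{thm:rep}(a). Fix $d$, $k$,
and $\eta$, and put $\theta=1/(2k)$. In both parts of that theorem we may
assume that all distances are positive. Indeed, identifying points at distance
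zero does not increase $n$, and a representation of the quotient pulls back to
one of $d$. The zero metric needs no cuts.

\subsection{Testing proximity to a set of sources}\label{sec:test}

Let $N\subseteq V$ be nonempty, let $\rho>0$, and put $p=|N|^{-1/k}$. Sample
$N=N_0\supseteq N_1\supseteq\cdots\supseteq N_{k-1}$, where $N_{i+1}$ retains
each point of $N_i$ independently with probability $p$. The \emph{level}
$\ell(v)$ of $v\in V$ is the largest $i\in\{0,\ldots,k-1\}$ such that $N_i$
meets $\Ball(v,i\rho)$, or $-1$ if there is none. If $\ell(v)\ge0$, choose a
point $z(v)\in N_{\ell(v)}\cap\Ball(v,\ell(v)\rho)$, and call $(\ell(v),z(v))$
the \emph{label} of $v$. Every point of $N$ has a label. The \emph{list} of
$v$ is
\[
 \cB(v)=\bigl\{(i,z):\max\{\ell(v),0\}\le i\le k-1,\
 z\in N_i\cap\Ball(v,(i+1)\rho)\bigr\}.
\]
For $x\in N$ and $y\in V$, define
\begin{align*}
 K'(x,y)&=\one[\text{the label of $x$ lies in }\cB(y)],\\
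 K''(x,y)&=\one[\ell(y)>\ell(x)\text{ and the label of $y$ lies in }\cB(x)].
\end{align*}
The \emph{proximity matrix} is $K_{N,\rho}=\E[K'+K'']\in\R^{N\times V}$.

\subsection{A single scale}\label{sec:scale}

Let $\cA$ be a family of disjoint nonempty subsets of $V$, and let
$M\in\R^{\cA\times\cA}$. Define the edge vector $\lift(M)$ by
\[
 \lift(M)_{uv}=M(A,A')+M(A',A)
 \quad\text{if $u\in A$ and $v\in A'$ for distinct }A,A'\in\cA,
\]
and by $\lift(M)_{uv}=0$ for all other pairs.

Fix $r,t>0$ and draw a random $t$-partition $\cP$. In each cluster $A$, choose
a point $x_A$ maximizing $b_t$, and give $A$ the \emph{rank}
$j(A)=\lfloor\log_2b_t(x_A)\rfloor$. For each rank $j$ that occurs, let $Z_j$
be a maximal subset of $\{x_A:j(A)=j\}$ whose balls of radius $t$ are pairwise
disjoint. By maximality, each $x_A$ is within $2t$ of some
$\pi(A)\in Z_{j(A)}$. Hence
\begin{equation}\label{eq:net}
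 |Z_j|\le n2^{-j},\qquad d(u,\pi(A))\le3t\quad\text{for all }u\in A.
\end{equation}
Let $\cA_j$ consist of the clusters of rank at most $j$. Put
$\omega_j(A')=1/2$ if $j(A')=j$ and $\omega_j(A')=1$ if $j(A')<j$. Define
$M_j\in\R^{\cA_j\times\cA_j}$ by
\[
 M_j(A,A')=\begin{cases}
 \omega_j(A')\bigl[1-K_{Z_j,\,r+6t}(\pi(A),\pi(A'))\bigr],&j(A)=j,\\
 0,&j(A)<j.\end{cases}
\]
Thus a pair of clusters is tested using the net of its higher rank. The output
of the scale is
\[
 F_{r,t}=\E_{\cP}\sum_j\lift(M_j).
\]

\subsection{Combining the scales}\label{sec:combine}

Let $s=\lceil8/\eta\rceil$ and $\lambda=8^{1/s}$. Convexity of $x\mapsto8^x$
gives $\lambda\le1+\eta/3$ and $s(\lambda-1)\le7$. For $i\in\mathbb Z$, put
$r_i=\lambda^i$ and $t_i=\eta r_i/36$. With $\alpha=(1+\eta)(2k-1)$, define
\begin{equation}\label{eq:dtilde}
 \tilde d=\alpha\sum_{i:\,r_i\le\diam(d)}(r_i-r_{i-1})F_{r_i,t_i}.
\end{equation}
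The weights $r_i-r_{i-1}$ in this series sum to at most $\diam(d)$. No graph
enters the construction.

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:matrices} converts matrices into cuts and bounds the norm of
the proximity matrix. Sections~\ref{sec:load} and~\ref{sec:coarse} prove the
two parts of Theorem~\ref{thm:rep}, and Section~\ref{sec:upper} applies them
to cut approximations.

\subsection{From matrices to cuts}\label{sec:matrices}

\begin{lemma}[Decomposing a lifted matrix]\label{lem:lift}
For $M\in\R^{\cA\times\cA}$, the vector $\lift(M)$ has a decomposition of mass
at most $48\fac M$ in which every set $S$ is a union of members of $\cA$.
\end{lemma}
\begin{proof}
Each matrix $\sigma\tau^\top$ in~\eqref{eq:groth} is a signed sum of the
indicator matrices of four rectangles. By linearity, it suffices to obtain
mass $6$ when $M$ is the indicator of a rectangle
$\mathcal X\times\mathcal Y$. Color the members of $\cA$ red or blue,
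independently and uniformly. Let $X$ be the union of the red members of
$\mathcal X$, and let $Y$ be the union of the blue members of $\mathcal Y$.
These sets are disjoint, so $\frac12(\chi_X+\chi_Y-\chi_{X\cup Y})$ is the
indicator of the pairs with one endpoint in each.

The event that $u\in X$ and $v\in Y$ has probability $1/4$ if $u$ and $v$ lie
in distinct members $A\in\mathcal X$ and $A'\in\mathcal Y$, respectively.
Otherwise it is impossible. Therefore
$\lift(M)=2\,\E[\chi_X+\chi_Y-\chi_{X\cup Y}]$.
\end{proof}

\begin{lemma}[The proximity matrix]\label{lem:prox}
The matrix $K=K_{N,\rho}$ has entries in $[0,1]$. It satisfies $K(x,y)=1$ if
$d(x,y)\le\rho$, and $K(x,y)=0$ if $d(x,y)>(2k-1)\rho$. Moreover,
$\fac K\le2\sqrt k\,|N|^\theta$.
\end{lemma}
\begin{proof}
The statements about entries hold for every outcome of $K'+K''$. Since
$K'(x,y)=1$ requires $\ell(x)\ge\ell(y)$, at most one of the two indicators is
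nonzero. Suppose that $d(x,y)\le\rho$. If $\ell(x)\ge\ell(y)$, then
$d(y,z(x))\le(\ell(x)+1)\rho$, so $K'(x,y)=1$. Otherwise $y$ has a label, and
the same argument gives $K''(x,y)=1$. Conversely, if the label $(i,z)$ of one
point is on the list of the other, then
$d(x,y)\le i\rho+(i+1)\rho\le(2k-1)\rho$.

We next bound the size of a list. Fix $v$ and $0\le i\le k-2$, and condition
on $N_i$. Suppose that $\Ball(v,(i+1)\rho)$ contains $m$ points of $N_i$. They
contribute pairs $(i,z)$ to $\cB(v)$ only if $\ell(v)\le i$, and then none of
them belongs to $N_{i+1}$. Their expected contribution is thus at most
$m(1-p)^m\le1/p$. The index $i=k-1$ contributes at most
$\E|N_{k-1}|=|N|p^{k-1}=1/p$ in expectation. Hence
$\E|\cB(v)|\le k|N|^{1/k}$.

The entry $K'(x,y)$ is the inner product of the basis vector indexed by the
label of $x$ with the indicator vector of $\cB(y)$. In the Hilbert space of
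random vectors with inner product $\E\ip\cdot\cdot$, these have norms $1$ and
at most $\sqrt k\,|N|^\theta$. So $\fac{\E K'}\le\sqrt k\,|N|^\theta$.
Similarly, $K''(x,y)$ pairs the indicator of $\{(i,z)\in\cB(x):i>\ell(x)\}$
with the basis vector indexed by the label of $y$, or with zero if $y$ has no
label. The same bound follows for $\E K''$.
\end{proof}

\subsection{Bounding the load}\label{sec:load}

The load bound in the next lemma is written as a difference so that it
telescopes over the scales.

\begin{lemma}[A single scale]\label{lem:scale}
The vector $F=F_{r,t}$ has entries in $[0,1]$. It satisfies $F_{uv}=0$ if
$d(u,v)\le r$, and $F_{uv}=1$ if $d(u,v)>(2k-1)(r+12t)$. It has a
decomposition of mass at most $Ck^{3/2}n^\theta$ whose load on each pair with
$d(u,v)\le t/8$ is at most
\begin{equation}\label{eq:scale-load}
 Ck^{5/2}n^\theta\,\frac{d(u,v)}t
 \sum_{x\in\{u,v\}}\bigl(b_{t/8}(x)^{-\theta}-b_t(x)^{-\theta}\bigr).
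\end{equation}
\end{lemma}
\begin{proof}
Fix $\cP$ and put $f=\sum_j\lift(M_j)$. If $u$ and $v$ share a cluster, then
$f_{uv}=0$ and $d(u,v)\le t$, in agreement with the lemma. Otherwise, let
their clusters be $A$ and $A'$, with $j=j(A)\ge j(A')$. Only $M_j$ contributes
to $f_{uv}$. If the ranks differ, then
$f_{uv}=1-K_{Z_j,r+6t}(\pi(A),\pi(A'))$. If they agree, $f_{uv}$ is the average
of this value and the one with $A,A'$ exchanged. By~\eqref{eq:net},
$d(\pi(A),\pi(A'))$ is within $6t$ of $d(u,v)$. The statements about entries
now follow from Lemma~\ref{lem:prox}, because
$(2k-1)(r+6t)+6t\le(2k-1)(r+12t)$.

The matrix $M_j$ is obtained from the all-ones matrix minus $K_{Z_j,r+6t}$ by
repeating, deleting, and scaling rows and columns. Thus
\[
 \fac{M_j}\le1+2\sqrt k\,|Z_j|^\theta\le3\sqrt k\,n^\theta2^{-j\theta}.
\]
Decompose each $\lift(M_j)$ by Lemma~\ref{lem:lift}. Since
$1-2^{-\theta}\ge\theta/2$, the ranks $j\ge j_0$ have total mass at most
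$Ck^{3/2}n^\theta2^{-j_0\theta}$. Taking $j_0=0$ gives the mass bound.

A set used for rank $j$ is a union of clusters of rank at most $j$. It can
separate $u$ from $v$ only if $\cP(u)\ne\cP(v)$ and $j\ge j(\cP(x))$ for some
$x\in\{u,v\}$. Since $2^{j(\cP(x))}>b_t(x)/2$, the load on $uv$ is at most
\[
 Ck^{3/2}n^\theta\,\one[\cP(u)\ne\cP(v)]\sum_{x\in\{u,v\}}b_t(x)^{-\theta}.
\]
Now average over $\cP$, applying~\eqref{eq:sep} at $x$ in the summand for $x$.
The inequality $\log y\le(y^\theta-1)/\theta$ gives
\[
 b_t(x)^{-\theta}g_t(x)\le2k\bigl(b_{t/8}(x)^{-\theta}-b_t(x)^{-\theta}\bigr),
\]
which proves~\eqref{eq:scale-load}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}(a)]
Fix a pair $uv$. Only scales with $r_i<d(u,v)$ contribute to $\tilde d_{uv}$
in~\eqref{eq:dtilde}, so $\tilde d_{uv}\le\alpha d(u,v)$. Let $i^*$ be the
largest index with $(2k-1)(1+\eta/3)r_{i^*}<d(u,v)$. Since
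$r_i+12t_i=(1+\eta/3)r_i$, the $uv$ entry of $F_{r_i,t_i}$ equals one for all
$i\le i^*$. Hence
\[
 \tilde d_{uv}\ge\alpha r_{i^*}
 \ge\frac{1+\eta}{(1+\eta/3)\lambda}\,d(u,v)\ge d(u,v).
\]

Sum the decompositions of Lemma~\ref{lem:scale} with the weights
in~\eqref{eq:dtilde}. The coefficients converge absolutely, and the total mass
is at most $C\alpha k^{3/2}n^\theta\diam(d)$.

For the load on $uv$, first consider the scales with $t_i<8d(u,v)$. They have
$r_i<288\,d(u,v)/\eta$. Bounding load by mass, they contribute at most
$C\alpha k^{3/2}n^\theta d(u,v)/\eta$. At all other scales we
use~\eqref{eq:scale-load}, together with
$(r_i-r_{i-1})/t_i\le36(\lambda-1)/\eta$ and $t_i/8=t_{i-s}$. The sequence
$b_{t_i}(x)^{-\theta}$ is nonincreasing and lies in $[0,1]$, so
\[
 \sum_{i\in\mathbb Z}
 \bigl(b_{t_{i-s}}(x)^{-\theta}-b_{t_i}(x)^{-\theta}\bigr)\le s.
\]
As $s(\lambda-1)\le7$, these scales contribute at most
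$C\alpha k^{5/2}n^\theta d(u,v)/\eta$. Finally, $\alpha\le4k$.
\end{proof}

\subsection{Coarse approximations}\label{sec:coarse}

The factor $k^4$ in part~(a) is too large when $1/\gamma$ grows more slowly
than every power of $\log n$. Part~(b) covers this range by a simpler
construction that gives up the leading constant.

\begin{proof}[Proof of Theorem~\ref{thm:rep}(b)]
Put $\kappa=16+32\log n/\log D$ and fix $t>0$. Independently draw random
$t$-partitions $\cP_1,\ldots,\cP_D$ and a uniform
$\tau\in[t/\kappa,2t/\kappa]$. Define the margin
$\mu_i(v)=\min\{t,d(v,V\setminus\cP_i(v))\}$. It satisfies
$|\mu_i(u)-\mu_i(v)|\le d(u,v)$. This follows from the triangle inequality
within a cluster, and for points in different clusters both margins are at
most $d(u,v)$. Lemma~\ref{lem:mn} gives
\begin{equation}\label{eq:margin}
 \Pr[\mu_i(v)>2t/\kappa]\ge e^{-32g_t(v)/\kappa}\ge n^{-32/\kappa}\ge1/D.
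\end{equation}
Let $U_i$ contain the vertices $v$ for which $i$ is the first index with
$\mu_i(v)>\tau$. These sets are disjoint, and each vertex belongs to one of
them with probability at least $1-1/e$.

Split each cluster of $\cP_i$ into its nonempty parts inside and outside
$U_i$, obtaining a partition $\cP_i'$. For $A,A'\in\cP_i'$, let $M_i(A,A')=1$
if $A\subseteq U_i$ and $A,A'$ lie in different clusters of $\cP_i$, and let
$M_i(A,A')=0$ otherwise. This matrix arises from an all-ones matrix minus an
identity matrix by repeating rows and columns and zeroing some rows, so
$\fac{M_i}\le2$. Put $F_t=\E\sum_i\lift(M_i)$.

The $uv$ entry of $\sum_i\lift(M_i)$ counts the endpoints of $uv$ that lie in
some $U_i$ with $\cP_i(u)\ne\cP_i(v)$. It is at most $2$, and it vanishes if
$d(u,v)\le t/\kappa$. If $d(u,v)>t$, its expectation is at least
$2(1-1/e)\ge1$.

Lemma~\ref{lem:lift} decomposes $F_t$ with mass at most $96D$. Its load on
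$uv$ is at most $96$ times the expected number of partitions $\cP_i'$
separating $uv$. Such a separation is caused either by $\cP_i$ or by $U_i$. At
most two of the sets $U_i$ separate $uv$, and none does unless $\tau$ lies
between $\mu_i(u)$ and $\mu_i(v)$ for some $i$. For a fixed $i$, this requires
one of the two margins to be at most $2t/\kappa$, which has probability at
most $32(g_t(u)+g_t(v))/\kappa$ by~\eqref{eq:margin}. Given the margins,
$\tau$ lies between them with probability at most $\kappa d(u,v)/t$. Together
with~\eqref{eq:sep}, this bounds the load by
\[
 CD\,\frac{d(u,v)}t\bigl(g_t(u)+g_t(v)\bigr)\qquad\text{if }d(u,v)\le t/8.
\]

Let $\tilde d=8\sum_ttF_t$, where $t$ ranges over the integer powers of $8$ not
exceeding $\diam(d)$. The largest such $t<d(u,v)$ gives
$\tilde d_{uv}\ge d(u,v)$. Only $t<\kappa d(u,v)$ contribute to this entry, so
$\tilde d\le C\kappa d$. The mass is at most $CD\diam(d)$. The scales
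$t<8d(u,v)$ put load at most $CD\,d(u,v)$ on $uv$. The others put load at most
$CD\,d(u,v)\log n$ on it, because $\sum_tg_t(x)\le\log n$ for every $x$.
\end{proof}

\subsection{Proof of the upper bounds}\label{sec:upper}

\begin{lemma}[From cuts to metrics]\label{lem:transfer}
Let $H$ be a $(\gamma,B_0)$-cut approximation of $G$, with $\gamma\le1/2$. Let
$\tilde d$ be an $(\alpha,\Lambda)$-representation of a metric $d$ of diameter
at most one. Then
\begin{equation}\label{eq:transfer}
 |\ip{w_H}{\tilde d}-\ip{w_G}{\tilde d}|\le\gamma\Lambda\ip{w_G}d+\Lambda B_0 .
\end{equation}
Moreover, $\ip{w_H}d\le(\alpha+2\gamma\Lambda)\ip{w_G}d+2\Lambda B_0$, and this
last inequality also holds with $G$ and $H$ exchanged.
\end{lemma}
\begin{proof}
The left side of~\eqref{eq:transfer} is at most
$\sum_S|a_S|(\gamma w_G(S)+B_0)$, and~\eqref{eq:rep} bounds this sum by the
right side. Since $d\le\tilde d\le\alpha d$, it follows that
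$\ip{w_H}d\le(\alpha+\gamma\Lambda)\ip{w_G}d+\Lambda B_0$. For the other
direction, substitute $w_G(S)\le(w_H(S)+B_0)/(1-\gamma)$ into the right side
of~\eqref{eq:cut}. This shows that $G$ is a $(2\gamma,2B_0)$-cut approximation
of $H$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:duality} and~\ref{lem:transfer},
$Q(n,\gamma)\le\alpha+2\gamma\Lambda$ whenever every metric on $V$ has an
$(\alpha,\Lambda)$-representation. Theorem~\ref{thm:rep}(a), applied with
$\eta/2$, gives
\[
 Q(n,\gamma)\le(1+\eta/2)(2k-1)+C\gamma k^4n^{1/(2k)}/\eta.
\]
Under the hypothesis of part~(a), the last term is at most $Cc_0\eta k$, which
is at most $\eta(2k-1)/2$ for small $c_0$. For part~(c), apply
Theorem~\ref{thm:rep}(b) with $D=\lceil\gamma^{-1/2}\rceil$. Then
$\log D\ge\frac12\log(1/\gamma)$ and
$\gamma D\le2\sqrt\gamma\le2/\log(1/\gamma)$, so both $\alpha$ and
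$\gamma\Lambda$ are $O(1+\log n/\log(1/\gamma))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Put $\eta_0=\eta/8$. Theorem~\ref{thm:rep}(a) gives every metric $d$ an
$(\alpha_0,\Lambda)$-representation $\tilde d$, with
$\alpha_0=(1+\eta_0)(2k-1)$ and $1\le\Lambda=O(n^{1/(2k)})$. Run the algorithm
of Theorem~\ref{thm:lm} with a rational
$\gamma\in[\eta_0/(2\Lambda),\eta_0/\Lambda]$. This value is admissible after
increasing $c$ by an amount depending only on $k$ and $\eta$. Privacy and
running time are those of that theorem. With probability at least $1-\beta$,
the output is a $(\gamma,B_0)$-cut approximation with
$B_0=O(\Lambda n\log n/\eps)$. Set
\[
 B=2\Lambda B_0=O(n^{1+1/k}\log n/\eps),\qquad d^*=\tilde d/(1-\eta_0).
\]
On this event,~\eqref{eq:transfer} gives, for all metrics of diameter at most
one,
\[
 (1-\eta_0)\ip{w_G}d-\Lambda B_0\le\ip{w_H}{\tilde d}
 \le(\alpha_0+\eta_0)\ip{w_G}d+\Lambda B_0 .
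\]
Dividing by $1-\eta_0$ proves~(i), since $(1+2\eta_0)/(1-\eta_0)\le1+\eta$.

If a demand $f$ routes in $G$ with congestion $1$, then
$\ip fd\le\ip{w_G}d\le(\alpha_0+2\eta_0)\ip{w_H}d+B$ for all such metrics, by
Lemmas~\ref{lem:duality} and~\ref{lem:transfer}. As
$\alpha_0+2\eta_0\le\alpha$, Lemma~\ref{lem:duality} routes $f$ in $H$ with
congestion $\alpha$ and loss $B$. Exchanging $G$ and $H$ completes~(ii).
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Close cuts and distant edges}

Adding isolated vertices shows that $Q(n,\gamma)$ is nondecreasing in $n$, and
taking $H=G$ shows that $Q(n,\gamma)\ge1$.

Assume the hypothesis of Theorem~\ref{thm:main}(b). By Bertrand's postulate,
there is a prime $q$ with $16k^2/\gamma^2\le q\le32k^2/\gamma^2$. Then
$\sqrt q\ge16k$ and $2q^k\le(8k/\gamma)^{2k}\le n$. Our vertex set consists of
a left and a right copy of $\F_q^k$. Put $\nu(t)=(t,t^2,\ldots,t^k)$. The
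graph $G$ joins each left vertex $x$ to the right vertex $x+\nu(t)$ for every
nonzero square $t\in\F_q$. The graph $H$ does the same for every nonsquare
$t$. All edges have weight one, and both graphs are $(q-1)/2$-regular.

\begin{claim}\label{claim:cuts}
$H$ is a $(\gamma,0)$-cut approximation of $G$.
\end{claim}
\begin{proof}
Write $\mathrm e(y)=\exp(2\pi\mathrm iy/q)$, and let $(\frac tq)$ be the
Legendre symbol. Weil's bounds~\cite[Chapter~II]{Sch76} state that, for a
polynomial $P\in\F_q[t]$ of degree $j$ with $1\le j<q$,
\[
 \Bigl|\sum_{t\in\F_q}\mathrm e(P(t))\Bigr|\le(j-1)\sqrt q,\qquad
 \Bigl|\sum_{t\in\F_q}\Bigl(\frac tq\Bigr)\mathrm e(P(t))\Bigr|\le j\sqrt q.
\]
For $a\in\F_q^k$, consider the two-dimensional space of functions whose
restriction to each side is a multiple of $x\mapsto\mathrm e(\ip ax)$. These
spaces form an orthogonal decomposition of the complex functions on the vertex
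set, and both adjacency matrices preserve them. On the space of $a$, the
adjacency matrix of $G$ has zero diagonal and off-diagonal entries $\sigma_a$
and $\overline{\sigma_a}$, where $\sigma_a$ is the sum of
$\mathrm e(\ip a{\nu(t)})$ over the nonzero squares $t$. For $H$, the
corresponding sum $\sigma_a'$ ranges over the nonsquares.

For $a=0$, the Laplacians $L_G$ and $L_H$ agree. For $a\ne0$, the polynomial
$\ip a{\nu(t)}$ has degree between $1$ and $k$, so
\[
 |\sigma_a+\sigma_a'|\le(k-1)\sqrt q+1\le k\sqrt q,\qquad
 |\sigma_a-\sigma_a'|\le k\sqrt q.
\]
In particular, $|\sigma_a|\le k\sqrt q$. On this space, the eigenvalues of
$L_G$ are at least $(q-1)/2-k\sqrt q\ge q/4$, while $L_G-L_H$ has norm at most
$k\sqrt q\le\gamma q/4$. Thus
$-\gamma L_G\preceq L_H-L_G\preceq\gamma L_G$. Evaluating these forms at the
indicator vector of $S$ proves the claim.
\end{proof}

\begin{claim}\label{claim:far}
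The endpoints of every edge of $H$ are at distance at least $2k+1$ in $G$.
\end{claim}
\begin{proof}
Let the edge join $x$ to $x+\nu(y)$, where $y$ is a nonsquare. A shorter path
in $G$ would have odd length $2j-1$ with $j\le k$. Its steps would give
nonzero squares $t_1,\ldots,t_j$ and $t_1',\ldots,t_{j-1}'$ with
\[
 \nu(t_1)+\cdots+\nu(t_j)=\nu(t_1')+\cdots+\nu(t_{j-1}')+\nu(y).
\]
The multisets $\{t_1,\ldots,t_j\}$ and $\{t_1',\ldots,t_{j-1}',y\}$ then have
the same first $j$ power sums. Since $q>j$, Newton's identities show that they
have the same elementary symmetric functions, so they are equal. This is
impossible because $y$ is not a square.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
The graphs $G$ and $H$ have the same number of edges. By
Claim~\ref{claim:far}, every unit of the demand $w_H$ uses at least $2k+1$
edges of $G$. Some edge therefore carries at least $2k+1$ units. With
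Claim~\ref{claim:cuts}, this proves~(b).

For~(c), we use the usual expander example. We may assume that $n\ge4$ is a
perfect square. A constant power of the lazy walk on the expander
of~\cite{GG81} is a symmetric stochastic matrix $P$, with $O(1)$ nonzero
entries per row and operator norm at most $1/2$ on $\one^\perp$. Put
$s=\lceil\log_2(2/\gamma)\rceil$. Let $G$ have weights $P^s(u,v)$, and let $H$
have all weights $1/n$. On $\one^\perp$, we have
$L_G=I-P^s\succeq I/2$ and $L_H=I$, and their difference has norm at most
$2^{-s}\le\gamma/2$. Thus $H$ is a $(\gamma,0)$-cut approximation of $G$.

Let $d$ be the shortest-path metric of the support of $P$. Then
$\ip{w_G}d\le sn/2$. The support has bounded degree, so its average distance
is $\Omega(\log n)$ and $\ip{w_H}d=\Omega(n\log n)$. Lemma~\ref{lem:duality},
applied to a rescaling of $d$, gives
$Q(n,\gamma)=\Omega(\log n/\log(1/\gamma))$.
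\end{proof}

\subsection{Private release}

Fix parameters and a mechanism as in Theorem~\ref{thm:lower}. Let $\Gamma$ be
a graph on $V$ of girth at least $2k+2$ with $m=\ex_k(n)\ge n-1$ edges. Put
\[
 s=\lfloor\xi m/50\rfloor\ge\xi m/100,\qquad
 W=\lfloor1/\eps\rfloor\ge1/(2\eps).
\]
For a set $R$ of $s$ edges of $\Gamma$, define the metric
$d_R=\min\{1,\dist_R/(2k+1)\}$. It equals $1/(2k+1)$ on the edges of $R$. By
the girth condition, it equals $1$ on all other edges of $\Gamma$.

Draw a uniform set $T$ of $s$ edges of $\Gamma$, give each weight $W$, and run
the mechanism on this graph. Decode its output to the $s$-edge set $R$ that
minimizes $\Est(d_R)$, breaking ties in a fixed order. The following claim is
the deletion argument of~\cite[Section~5]{LM26}, applied to this family.

\begin{claim}\label{claim:recover}
$\E|T\cap R|\le\xi s/4$.
\end{claim}
\begin{proof}
Let $h$ be a uniform edge of $T$, so that $\E|T\cap R|=s\Pr[h\in R]$. Given
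$T\setminus\{h\}$, the edge $h$ is uniform among the other $m-s+1$ edges of
$\Gamma$. If the mechanism is run on $T\setminus\{h\}$ instead, the decoded
set thus contains $h$ with probability at most $s/(m-s+1)\le\xi/25$. The two
inputs are at distance $W$, and $\eps W\le1$. By~\eqref{eq:group},
$\Pr[h\in R]\le e(\xi/25+\delta/\eps)\le2e\xi/25\le\xi/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On the event $\mathcal U$ that~\eqref{eq:est} holds,
\[
 W(s-|T\cap R|)-B\le\Est(d_R)\le\Est(d_T)\le(1-\xi)Ws+B,
\]
and so $2B\ge W(\xi s-|T\cap R|)$. The zero metric shows that $B\ge0$. Multiply
by the indicator of $\mathcal U$ and take expectations. Since
$\Pr[\mathcal U]\ge1/2$, Claim~\ref{claim:recover} gives
$2B\ge W(\xi s/2-\xi s/4)$. Hence $B\ge W\xi s/8\ge\xi^2m/(1600\eps)$.
\end{proof}

\paragraph{AI Disclosure.}
This manuscript, including its proofs, was produced by an AI system. The
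proofs have not been formally verified.

\appendix
\section{Evaluating the estimates}\label{app:eval}

The estimate in Theorem~\ref{thm:private}(i) requires only the entries of
$\tilde d$. Its decomposition into cuts is used in the analysis and is never
computed. We count arithmetic operations on real numbers.

Let $d_{\min}$ be the least positive distance. By Lemma~\ref{lem:scale}, every
scale with $r_i\le d_{\min}/(4k)$ gives the all-ones vector, so these scales
can be summed in closed form. This leaves
$O(\eta^{-1}\log(4k\diam(d)/d_{\min}))$ scales. The partition of
Lemma~\ref{lem:mn} is sampled by choosing a radius uniformly from $[t/4,t/2]$
and a random order of $V$, and assigning each point to the first point within
that radius~\cite{MN07}.

At each remaining scale, sample one partition, and replace each proximity
matrix by one outcome of $K'+K''$. Then~\eqref{eq:dtilde} gives an unbiased
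sample of $\tilde d$ in polynomially many operations. The statements about
entries in Lemmas~\ref{lem:prox} and~\ref{lem:scale} were proved for every
outcome, so the sample always lies between $d$ and $\alpha d$. By Hoeffding's
inequality and a union bound, the average of $O(k^2\zeta^{-2}\log(n/\beta))$
samples is within a factor $1\pm\zeta$ of $\tilde d$ in every coordinate, with
probability at least $1-\beta$. Since $w_H\ge0$, the estimate is then computed
to the same relative accuracy. The computation reads only $d$ and $H$, so it
has no privacy cost.

\end{document}
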